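# An Optimal $L$-Layer Linear Transformer Implements $(3^L-1)/2$ Steps of Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

The best one-layer linear transformer for in-context linear regression takes one step of gradient descent (GD). What the best deeper model computes, when its weights are unrestricted, has remained open. We answer this question when the number of examples $n$ is proportional to the dimension $d$. An optimal $L$-layer model asymptotically outputs the result of exactly $m=(3^L-1)/2$ steps of GD with momentum. Without label noise its risk is $1/(1+\alpha+\dots+\alpha^m)+o(1)$, where $\alpha=n/d$. The lower bound is non-asymptotic and holds for every width and every number of heads. A single head of width $2d+2$ attains it by preconditioning the examples with a complex step size. With label noise, three heads and width $5d+3$ suffice. At unrestricted width we also determine the effect of chain of thought: each additional forward pass multiplies $m$ by exactly $3^L$.

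## 1 Introduction

Transformers can learn a prediction rule from examples placed in their prompt. The standard theoretical model of this ability is a linear transformer that solves Gaussian linear regression in context [1, 2]. For one layer the model is well understood: the minimizer of the population loss performs one step of GD [3, 4, 5].

Much less is known about depth. Mahankali, Hashimoto and Ma [3] left the global minimizers of multi-layer linear transformers as an open problem. Ahn et al. [4] described certain critical points, and found global minimizers for two layers under restrictions on the weights. Other works construct deep transformers that run Newton-type iterations [6, 7, 8]. To our knowledge, the optimal risk with unrestricted weights was not known even for two layers.

The problem is related to the analysis of chain of thought (CoT) by Huang, Wang and Lee [9]. They show that a single attention step, applied repeatedly, performs multi-step GD. They measure its progress by estimating polynomials in a Wishart matrix with *relative* error, so that the geometric decay survives the expectation. We prove a lower bound of a similar form. After a Hermite expansion, the search for the best polynomial predictor becomes a chain of one-step problems, one for every two degrees. Each link can be solved up to a small relative error, and the resulting recursion is that of multi-step GD. We then show that $L$ layers can traverse $(3^L-1)/2$ links of this chain.

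Our contributions are the following.

- **Exact expressiveness.** At unrestricted width, $L$ layers and $k$ forward passes achieve precisely the best risk among polynomials of degree $2m+1$, where $m=3^{(k-1)L}(3^L-1)/2$ (Theorem 3.1). For $m\le\min(n,d)/4$, this is the limiting risk of $m$ momentum steps up to a factor $\exp(O(m^2/\min(n,d)))$ (Theorem 3.2).

- **Global minimizers.** Without CoT or label noise, one head of width $2d+2$ computes these $m$ steps exactly (Theorem 4.1). More heads and more width give no asymptotic gain, and every asymptotically optimal model makes the same prediction (Theorem 4.2). The construction converges cubically in depth, whereas the Newton-type constructions converge quadratically. It can be trained from intermediate states (Proposition 4.5).

For example, the limiting noiseless risks at $n=2d$ are:

| $L$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| $L$ steps of optimally tuned GD | $1/3$ | $1/7$ | $1/15$ | $1/31$ |
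| Best $L$-layer linear transformer | $1/3$ | $1/31$ | $1/16383$ | $1/(2^{41}-1)$ |

**Outline.** Section 2 defines the task and the model. Section 3 finds the optimal risk at unrestricted width. Section 4 gives the narrow construction and identifies the minimizers. The appendices contain the remaining proofs.

### 1.1 Related works

**Minimizers and training of linear transformers.** Most multi-layer analyses keep the covariates fixed or tie the weights across layers [4, 10, 11, 12]. When a layer makes one preconditioned gradient step, the prediction has degree $2L$ in the data, and the exponential effect studied here is absent.

**Constructions and depth lower bounds.** The GD++ update of von Oswald et al. [2] transforms the covariates in every layer. Vladymyrov et al. [8] showed that it is a second-order method. Our construction is GD++ with a complex step size and two label channels. The exponential growth of the degree with depth is known. Li et al. [13] use it in semi-supervised learning, and Gatmiry et al. [14] combine it with Chebyshev approximation to obtain worst-case depth lower bounds. A degree count alone does not give the optimal Gaussian risk, nor does it show that a narrow model reaches the best polynomial. Composing Chebyshev polynomials to accelerate matrix inversion is classical [15].

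**First-order methods and low-degree polynomials.** The momentum iteration below and its limiting risk are known from multistage Wiener filtering [16], approximate message passing [17] and average-case optimization [18]. Low-degree estimation was developed in [19]. For spiked matrices, low-degree polynomials match the fixed point of message passing [20, 21]. Theorem 3.2 compares the two classes for regression one degree at a time, with relative error. Eliminating Hermite levels one by one resembles the resolvent hierarchy of [22].

## 2 Preliminaries

**Notation.** Let $m_\ell=(3^\ell-1)/2$, so that $m_{\ell+1}=3m_\ell+1$. The Chebyshev polynomials are defined by $T_j(\cos\theta)=\cos j\theta$ and $U_j(\cos\theta)=\sin((j+1)\theta)/\sin\theta$, with $U_{-1}=0$. The first standard basis vector is $\mathbf e_1$.

### 2.1 In-Context Linear Regression

Let $w^*,x_1,\dots,x_{n+1}\sim\mathcal N(0,I_d)$ and $\xi_1,\dots,\xi_n\sim\mathcal N(0,1)$ be independent. The labels are
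$$y_i=\langle w^*,x_i\rangle+\sigma\sqrt d\,\xi_i\qquad(i\le n),$$
where $\sigma\ge0$. The query is $x_{n+1}$, and we put $y_{n+1}=0$. Write
$$X=[x_1,\dots,x_n],\quad y=(y_1,\dots,y_n)^\top,\quad S=\tfrac1dXX^\top,\quad b=\tfrac1dXy,\quad \alpha=\tfrac nd .$$
The risk of a predictor $f(X,y,x_{n+1})$ is
$$\mathcal R(f)=\tfrac1d\,\mathbb E\big(f-\langle w^*,x_{n+1}\rangle\big)^2 .$$
The zero predictor has risk 1. The weight prediction task of [9] corresponds to predictors of the form $\langle\hat w,x_{n+1}\rangle$.

### 2.2 Linear Self-attention Layers and Chain of Thought

The inputs are $\zeta_i=(x_i,y_i,0)$ for $i\le n$ and $\zeta_{n+1}=(x_{n+1},0,1)$. We call the last coordinate the flag. A model of width $D$ with $H$ heads embeds the inputs as $z_i^0=P\zeta_i\in\mathbb R^D$ and applies
$$z_i^{\ell+1}=z_i^\ell+\frac1n\sum_{h=1}^H\sum_{j=1}^nV_{\ell h}z_j^\ell\,(z_j^\ell)^\top W_{\ell h}z_i^\ell,\qquad 0\le\ell<L. \tag{1}$$
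It outputs $\langle o,z^L_{n+1}\rangle$. The parameters $P,o,V_{\ell h},W_{\ell h}$ are arbitrary.

With CoT, the final state of the last token is appended as a new token, called a thought. A thought passes through the same $L$ layers. It attends to the examples, to the earlier thoughts and to itself. After $k$ passes, the output is read from the last token. The case $k=1$ is the model without CoT.

### 2.3 Multi-step Gradient Descent

Let $\tau=(1+\alpha+\sigma^2)/(2\sqrt\alpha)\ge1$. Starting from $w_0=w_{-1}=0$, run GD with momentum on the ridge objective:
$$w_{j+1}=w_j-\frac{U_j(\tau)}{\sqrt\alpha\,U_{j+1}(\tau)}\big((S+\sigma^2I)w_j-b\big)+\frac{U_{j-1}(\tau)}{U_{j+1}(\tau)}(w_j-w_{j-1}). \tag{2}$$
Put $f_m=\langle w_m,x_{n+1}\rangle$. Define $\varepsilon_j=\varepsilon_j(\alpha)$ by
$$\varepsilon_0=1,\qquad \varepsilon_{j+1}=\frac{\sigma^2+\varepsilon_j}{\sigma^2+\varepsilon_j+\alpha}. \tag{3}$$
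When $\sigma=0$, this gives $\varepsilon_m=1/(1+\alpha+\dots+\alpha^m)$. The next fact is known [16, 17, 18]. Appendix C.1 gives a short proof.

**Lemma 2.1.** *Fix $m$ and $\sigma$. If $d\to\infty$ and $\alpha$ converges in $(0,\infty)$, then $\mathcal R(f_m)=\varepsilon_m+o(1)$.*

## 3 Expressiveness of Depth and Chain of Thought

For $m\ge1$, let $\mathcal R_m$ be the least risk of a polynomial $f(X,y,x_{n+1})$ whose degree in $(X,y)$ is at most $2m+1$. We first reduce the transformer problem to this quantity and then evaluate it.

### 3.1 Wide Transformers Match the Best Polynomial

**Theorem 3.1.** *For all $n,d,\sigma,L,k$, the minimum risk of an $L$-layer model with $k$ passes, over all widths, numbers of heads and weights, equals $\mathcal R_m$ with*
$$m=3^{(k-1)L}\,\frac{3^L-1}{2}.$$

The proof is in Appendix B.2. For $k=1$, the lower bound needs only that the output has degree at most $3^L=2m+1$. It therefore also holds with positional embeddings, arbitrary fixed masks, extra constant tokens and tokenwise affine layers.

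### 3.2 Polynomials Cannot Outperform Multi-step GD

**Theorem 3.2 (Optimal risk at each degree).** *Suppose $\delta=2m/\min(n,d)<1$, and let $\omega=(1+\delta)/(1-\delta)$. For every $\sigma\ge0$,*
$$\omega^{-m}\varepsilon_m(\alpha)\le\varepsilon_m(\omega\alpha)\le\mathcal R_m\le\varepsilon_m(\alpha/\omega)\le\omega^m\varepsilon_m(\alpha).$$

Here is the idea of the proof, which is given in Appendix B.3. An orthogonal projection reduces the problem to estimators that are linear in $y$. Multiplication by $X$ then splits into a part that raises the Hermite degree and a part that lowers it. On degree $j$, the raising part multiplies squared norms by a factor in $[d-j,d+j]$. The adjoint of the lowering part multiplies them by a factor in $[n-j,n+j]$.

Thus, cancelling error at one level creates new error two levels higher. Optimizing this tradeoff gives one step of (3). For $m=1$ and $\sigma=0$, the two factors are exactly $d+1$ and $n$. This recovers the learning rate $n/(n+d+1)$ of [9, Theorem 3.1].

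Some restriction on $m$ is necessary. At fixed dimension, nearly singular prompts eventually dominate the risk.

**Theorem 3.3 (Very large depth).** *Fix $n\ge d$ and let $\sigma=0$. Then $\mathcal R_m=\Theta(m^{-(n-d+1)/2})$ as $m\to\infty$, with constants depending on $n$ and $d$.*

At fixed $n$ and $d$, the best risk of $L$ layers is therefore $\Theta(3^{-L(n-d+1)/2})$. The proof is in Appendix B.4.

## 4 Global Minimizers of Narrow Transformers

The models behind Theorem 3.1 are very wide. We now show that width $O(d)$ is enough. Throughout this section, $k=1$ and $m=m_L$.

### 4.1 Main Results

**Theorem 4.1 (Construction).** *For all $n,d,L$:*

1. *If $\sigma=0$, a model with one head and width $2d+2$ outputs $f_m$ on every prompt.*
2. *If $\sigma>0$, models with three heads and width $5d+3$ approximate $f_m$ arbitrarily well in mean square.*

**Theorem 4.2 (Global minimizers).** *Fix $L$ and $\sigma$. Let $d\to\infty$ with $\alpha$ converging in $(0,\infty)$. Allow any width and number of heads, possibly growing with $d$, that are at least those in Theorem 4.1. Then*
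$$\inf\mathcal R(f)=\varepsilon_{(3^L-1)/2}+o(1),$$
*where the infimum is over all weights. Every sequence of models whose risk is within $o(1)$ of the infimum satisfies*
$$\tfrac1d\,\mathbb E\big(f-\langle w_{(3^L-1)/2},x_{n+1}\rangle\big)^2\to0 .$$

*Proof.* Theorems 3.1 and 3.2 give the lower bound. Theorem 4.1 and Lemma 2.1 give the upper bound. For the second claim, $(f+f_m)/2$ has degree at most $2m+1$ in $(X,y)$, so its risk is at least $\mathcal R_m$. The parallelogram law gives
$$\tfrac1{4d}\mathbb E(f-f_m)^2=\tfrac12\mathcal R(f)+\tfrac12\mathcal R(f_m)-\mathcal R\big(\tfrac{f+f_m}2\big)\le\tfrac12\mathcal R(f)+\tfrac12\mathcal R(f_m)-\mathcal R_m\to0.\qquad\blacksquare$$

The construction keeps the optimal exponent when the depth grows with the dimension.

**Theorem 4.3 (Growing depth).** *If $\sigma=0$ and $m\le d\le n$, then*
$$\mathcal R(f_m)\le3(m+1)^2\,\alpha^{-m}\exp\big(10\,m^{4/3}d^{-1/3}\big).$$
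*Consequently, suppose $\alpha>1$ is fixed, $L\to\infty$ and $3^L=o(d)$. Then the optimal risk at any width $D\ge2d+2$ is $\alpha^{-(1+o(1))3^L/2}$.*

### 4.2 Proof Ideas

We describe the noiseless construction. Appendix C gives the proofs of Theorems 4.1 and 4.3.

The error of (2) is a multiple of $U_m(t(S))w^*$, where the affine map $t$ sends the Marchenko–Pastur interval to $[-1,1]$. Since $T_{3N}=T_3\circ T_N$, we would like each layer to apply $T_3$ to a shifted and rescaled covariance.

**Tripling the covariance.** A GD++ layer with a real step size $\gamma$ maps a covariance eigenvalue $s$ to $s(1-\gamma s)^2$. This polynomial has a double root. Unless $n=d$, the shifted Chebyshev cubic has two non-real roots, so no real step size reproduces it. We store each covariate in $\mathbb C^d\cong\mathbb R^{2d}$. A complex step size then gives the map $s\mapsto s|1-\gamma s|^2$, which can match the cubic exactly.

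**Tripling the residual.** The polynomials $Q_j^\pm=U_j\pm U_{j-1}$ satisfy
$$Q^\pm_{m_{\ell+1}}=(2T_{3^\ell}\pm1)\,Q^\pm_{m_\ell}.$$
Two scalar label channels can therefore track them using the same attention scores. Their sum is $2U_m$, which the readout extracts.

**Controlling the tails.** For Theorem 4.3 we follow the method of [9]. We factor out the geometric decay, bound the remaining factor by the deviation of the extreme singular values, and average over that deviation.

### 4.3 Guarantees beyond Gaussian Prompts

The same tripling step is nearly optimal in the worst case. Let $n\ge d$, $\kappa>1$ and $q=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. Say that a model has *accuracy* $\epsilon$ if
$$|f-\langle w^*,x_{n+1}\rangle|\le\epsilon\,\|w^*\|\,\|x_{n+1}\|$$
on every noiseless prompt with $I\preceq S\preceq\kappa I$.

**Proposition 4.4.** *Some $L$-layer model with one head and width $2d+1$ has accuracy $2^Lq^m$. No $L$-layer model has accuracy below $q^m$.*

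The lower bound uses the degree argument of [14]. Appendix C.5 proves both parts.

### 4.4 Learning from Intermediate States

In [9], the model is trained on the intermediate iterates of the target algorithm. The same supervision trains our noiseless construction. The argument is simple because every layer uses the same fixed key-query matrix.

Let $z_i^\ell$ be the hidden states of the construction. Freeze $P$, $o$ and $W_\ell=W$ at their constructed values, and train the full value matrices on
$$\mathcal L(V_0,\dots,V_{L-1})=\frac12\sum_{\ell<L}\sum_{i\le n+1}\mathbb E\Big\|z_i^\ell+\frac1n\sum_{j\le n}V_\ell z_j^\ell(z_j^\ell)^\top Wz_i^\ell-z_i^{\ell+1}\Big\|^2 .$$

**Proposition 4.5.** *Fix $n,d,L$. From any initialization, gradient flow on $\mathcal L$ drives the risk of the model to $\mathcal R(f_m)$ exponentially fast.*

*Proof.* The loss is a convex quadratic with minimum zero, so the flow converges exponentially fast to one of its zeros. By induction on $\ell$, the limiting model reproduces the states $z_i^\ell$ almost surely. It therefore outputs $f_m$ almost surely. The risk is a polynomial in the weights, so it also converges exponentially fast. $\blacksquare$

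## 5 Conclusion

In high dimension, $L$ layers of linear attention are worth exactly $(3^L-1)/2$ steps of optimally tuned GD. A constant number of heads and width $O(d)$ realize this value, and no larger model improves on it.

Two questions remain. What is the optimal risk at width $d+1$, where there is no room for a complex copy of the covariates? Does training on the final prediction alone find the cubically convergent solution?

## Appendix A. Discussion and limitations

**Width.** The models of [3, 4] have width $d+1$. Our lower bounds apply to them, but our matching construction needs width $2d+2$, the embedding dimension used in [9]. The exact CoT formula in Theorem 3.1 concerns unrestricted width.

**Data and architecture.** The results extend to $x_i\sim\mathcal N(0,\Sigma)$ and $w^*\sim\mathcal N(0,\Sigma^{-1})$ for any fixed $\Sigma\succ0$, because the embedding can whiten the covariates. They do not cover softmax attention or layer normalization, which are not polynomial.

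**Training.** Proposition 4.5 supervises all hidden states and trains only the value matrices. We do not bound its rate in terms of $n$, $d$ and $L$.

## Appendix B. Proofs of the theorems in Section 3

### B.1 Reduction to linear estimators

**Lemma B.1.** *The value $\mathcal R_m$ is attained by a predictor $\langle B(X)y,x_{n+1}\rangle$, where $B$ is an odd polynomial of degree at most $2m-1$. Moreover,*
$$\mathcal R_m=\min_{\mathbf a}\ \mathbb E\|\mathbf e_1-X\mathbf a(X)\|^2+\sigma^2d\,\mathbb E\|\mathbf a(X)\|^2, \tag{4}$$
*where $\mathbf a$ ranges over odd $\mathbb R^n$-valued polynomials of degree at most $2m-1$.*

*Proof.* For a polynomial $F$ of a standard Gaussian vector $g$, the orthogonal projection of $F$ onto linear functions is $\langle\mathbb E\nabla F,g\rangle$.

Apply this first in $x_{n+1}$, with the other variables fixed. The target is linear in $x_{n+1}$, so the risk does not increase. We obtain $\langle\hat w(X,y),x_{n+1}\rangle$ with $\deg\hat w\le2m+1$.

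Next apply it in $(w^*,\xi)$, with $X$ fixed. The target is again linear. By the chain rule, the projection of $\hat w$ is $B(X)y$ with $B(X)=\mathbb E[\nabla_y\hat w\mid X]$. The Jacobian $\nabla_y\hat w$ has degree at most $2m$ in $(X,y)$, and $y=X^\top w^*+\sigma\sqrt d\,\xi$ is affine in $X$. Hence $\deg B\le2m$.

If $\mathbf a^\top$ is the first row of $B$, the error in the first coordinate is the objective in (4). The rows can be optimized separately, and they have the same minimum by symmetry. Finally, the even part of $\mathbf a$ contributes an odd term to $\mathbf e_1-X\mathbf a$. Even and odd functions are orthogonal, so deleting this part cannot increase the objective. $\blacksquare$

### B.2 Proof of Theorem 3.1

**Lower bound.** Count degrees in $(X,y)$. After $\ell$ layers, an example token has degree at most $3^\ell$. The next layer raises the degree of the query by at most $2\cdot3^\ell$. The query therefore ends the first pass with degree at most $3^L-1$.

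In later passes, the degree bound for the current thought dominates the bounds for all tokens it attends to. Each further layer at most triples this bound. The output has degree at most $3^{(k-1)L}(3^L-1)=2m$, so its risk is at least $\mathcal R_m$.

**Upper bound.** Let $G=\frac1n\sum_{j\le n}(x_j,y_j)(x_j,y_j)^\top$. The joint law of $(X,y,w^*)$ is invariant under $(X,y)\mapsto(XO,O^\top y)$ for orthogonal $O$. By convexity, we may average the optimal estimator $B(X)y$ over $O$.

By the first fundamental theorem for the orthogonal group [23], an invariant polynomial in several vectors is a polynomial in their inner products. Thus $\mathcal R_m$ is attained by $\langle F(G),x_{n+1}\rangle$ with $\deg F\le m$. It suffices to build a model whose last token contains $\pi(G)\zeta_{n+1}$ for every monomial $\pi$ of degree at most $m$.

A head can add any multiple of $(\sum_jz_{j,u}z_{j,v})z_{i,w}$ to a chosen coordinate of token $i$, for any coordinates $u,v,w$. We use one head for each such operation.

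*First pass.* Suppose that after $\ell$ layers token $i$ contains $\pi(G)\zeta_i$ for all monomials of degree at most $m_\ell$. The second moments of these coordinates over the examples include all monomials in $G$ of degrees $1,\dots,2m_\ell+1$. One more layer can therefore write the missing products, of degree up to $3m_\ell+1$, into unused coordinates. Let $\mathcal B_L$ be the set of coordinates used after $L$ layers.

*Later passes.* Number the layer applications $j=1,\dots,kL$. For each $j>L$, reserve a fresh block $\mathcal B_j$. In the layer used at step $j$, add heads that write to $\mathcal B_j$. Their keys and values read the flag coordinates of $\mathcal B_{j-1}$, and their queries read $\mathcal B_{j-1}$. All flag coordinates vanish on the examples, so these heads are inactive during the first pass.

A contribution to a token's block $\mathcal B_j$ is linear in that token's block $\mathcal B_{j-1}$. Hence $\mathcal B_j$ is zero before step $j$. At step $L+1$ there is only one thought. At step $j>L+1$, the block $\mathcal B_{j-1}$ vanishes in the states of all earlier thoughts at that layer. In both cases only the current thought contributes to $\mathcal B_j$.

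Step $j$ can therefore write every product $\pi_1(G)\pi_2(G)\pi_3(G)\zeta_{n+1}$ of three previously stored monomials. Changes to older blocks do not affect this calculation. The available degree triples at each step and ends at $3^{(k-1)L}m_L$. $\blacksquare$

### B.3 Proof of Theorem 3.2

In this subsection, norms and inner products are those of $L^2$ under the law of $X$. Let $\mathcal H_j$ be the span of the Hermite polynomials in $X$ of total degree $j$. Put $\partial_{ri}=\partial/\partial X_{ri}$. Its adjoint is $\partial_{ri}^*=X_{ri}-\partial_{ri}$.

We use the standard facts that $\partial_{ri}$ maps $\mathcal H_j$ to $\mathcal H_{j-1}$, that $\partial^*_{ri}$ maps $\mathcal H_j$ to $\mathcal H_{j+1}$, and that
$$\partial_{ri}\partial^*_{r'i'}-\partial^*_{r'i'}\partial_{ri}=\mathbf 1\{(r,i)=(r',i')\},\qquad \sum_{r,i}\|\partial_{ri}F\|^2=j\|F\|^2\quad(F\in\mathcal H_j).$$
For an $\mathbb R^n$-valued polynomial $\mathbf a$, write $X\mathbf a=\mathsf X_+\mathbf a+\mathsf X_-\mathbf a$, where
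$$(\mathsf X_+\mathbf a)_r=\sum_i\partial^*_{ri}a_i,\qquad(\mathsf X_-\mathbf a)_r=\sum_i\partial_{ri}a_i .$$

**Lemma B.2.** *For $\mathbf a\in\mathcal H_j^n$ and $\mathbf v\in\mathcal H_j^d$,*
$$\big|\|\mathsf X_+\mathbf a\|^2-d\|\mathbf a\|^2\big|\le j\|\mathbf a\|^2,\qquad \big|\|\mathsf X_-^*\mathbf v\|^2-n\|\mathbf v\|^2\big|\le j\|\mathbf v\|^2 .$$

*Proof.* The commutation relation gives
$$\|\mathsf X_+\mathbf a\|^2=\sum_{r,i,i'}\langle a_i,\partial_{ri}\partial^*_{ri'}a_{i'}\rangle=d\|\mathbf a\|^2+\sum_{r,i,i'}\langle\partial_{ri'}a_i,\partial_{ri}a_{i'}\rangle .$$
By Cauchy–Schwarz, the last sum is at most $\sum_{r,i,i'}\|\partial_{ri'}a_i\|^2=j\|\mathbf a\|^2$ in absolute value. Since $(\mathsf X_-^*\mathbf v)_i=\sum_r\partial^*_{ri}v_r$, the second bound follows by exchanging rows and columns. $\blacksquare$

In (4), expand $\mathbf a=\mathbf a_1+\dots+\mathbf a_m$ with $\mathbf a_j\in\mathcal H^n_{2j-1}$, and put $\mathbf a_{m+1}=0$. By orthogonality of the Hermite levels, the objective equals
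$$\|\mathsf X_-\mathbf a_1-\mathbf e_1\|^2+\sum_{j=1}^m\Big(\|\mathsf X_+\mathbf a_j+\mathsf X_-\mathbf a_{j+1}\|^2+\sigma^2d\,\|\mathbf a_j\|^2\Big).$$
We minimize along this chain from the top. Define $\Phi_j$ on $\mathcal H_{2j}^d$ by $\Phi_m(\mathbf v)=\|\mathbf v\|^2$ and
$$\Phi_j(\mathbf v)=\min_{\mathbf a\in\mathcal H^n_{2j+1}}\ \|\mathbf v+\mathsf X_-\mathbf a\|^2+\sigma^2d\,\|\mathbf a\|^2+\Phi_{j+1}(\mathsf X_+\mathbf a).$$
Then $\mathcal R_m=\Phi_0(-\mathbf e_1)$.

Suppose that $\Phi_{j+1}\ge\phi\|\cdot\|^2$ with $\phi>0$, and let $\lambda=(1-\delta)d(\sigma^2+\phi)$. All Hermite levels involved are at most $2m=\delta\min(n,d)$. By Lemma B.2 and the ridge regression identity,
$$\Phi_j(\mathbf v)\ge\min_{\mathbf a}\|\mathbf v+\mathsf X_-\mathbf a\|^2+\lambda\|\mathbf a\|^2=\lambda\big\langle\mathbf v,(\lambda+\mathsf X_-\mathsf X_-^*)^{-1}\mathbf v\big\rangle\ge\frac{\lambda\|\mathbf v\|^2}{\lambda+(1+\delta)n}.$$
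The last coefficient equals $(\sigma^2+\phi)/(\sigma^2+\phi+\omega\alpha)$. Induction gives $\mathcal R_m\ge\varepsilon_m(\omega\alpha)$.

Now suppose that $\Phi_{j+1}\le\phi\|\cdot\|^2$. Take $\lambda=(1+\delta)d(\sigma^2+\phi)$ and use $\mathsf X_-\mathsf X_-^*\succeq(1-\delta)n$. The same computation gives $\mathcal R_m\le\varepsilon_m(\alpha/\omega)$.

Finally, (3) can be written as $1/\varepsilon_{j+1}=1+\alpha/(\sigma^2+\varepsilon_j)$. Induction shows that $\varepsilon_j(\omega\alpha)\ge\omega^{-j}\varepsilon_j(\alpha)$ for every $\alpha>0$. Applying this at $\alpha$ and at $\alpha/\omega$ gives the two outer inequalities. $\blacksquare$

### B.4 Proof of Theorem 3.3

Let $\nu=(n-d+1)/2$. The unordered eigenvalues of $XX^\top$ have density proportional to
$$\prod_i\lambda_i^{\nu-1}e^{-\lambda_i/2}\prod_{i<j}|\lambda_i-\lambda_j| \tag{5}$$
on $(0,\infty)^d$ [24]. The $j$-th orthonormal Laguerre polynomial for the Gamma$(\nu)$ law has squared value $\binom{j+\nu-1}{j}$ at zero. Expanding in this basis and applying Cauchy–Schwarz gives
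$$\min_{\deg r\le N,\ r(0)=1}\int_0^\infty r(\lambda)^2\,\frac{\lambda^{\nu-1}e^{-\lambda}}{\Gamma(\nu)}\,d\lambda=\binom{N+\nu}{N}^{-1}=\Theta(N^{-\nu}). \tag{6}$$

**Upper bound.** Let $\deg r\le m$ and $r(0)=1$. Since $XX^\top w^*=Xy$, the estimator $(I-r(XX^\top))w^*$ is a polynomial of degree at most $2m$ in $(X,y)$. Its risk is $\mathbb E\,r(\lambda_1)^2$. By (5), the density of $\lambda_1$ is at most $C\lambda^{\nu-1}e^{-\lambda/4}$. Rescaling and applying (6) gives $\mathcal R_m=O(m^{-\nu})$.

**Lower bound.** Take $B$ from Lemma B.1. Write $X=\sum_i\varsigma_iu_iv_i^\top$, where $\varsigma_i^2=\lambda_i$ and the $\varsigma_i$ have independent uniform signs. The orthonormal frames $(u_i)$ and $(v_i)$ can be taken uniform and independent of $(\varsigma_i)$. Then
$$d\,\mathcal R_m=\mathbb E\|I-B(X)X^\top\|_F^2\ge\mathbb E\big(1-\varsigma_1u_1^\top B(X)v_1\big)^2 .$$
Fix everything except $\varsigma_1$. The expression in parentheses is a polynomial in $\varsigma_1$ of degree at most $2m$, with value 1 at zero. Its even part is $r(\lambda_1)$, with $\deg r\le m$ and $r(0)=1$. Dropping the odd part cannot increase the second moment.

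Restrict to $\lambda_2,\dots,\lambda_d\in[1,2]$. There we have
$$\prod_{j\ge2}|\lambda_1-\lambda_j|\ge c\,e^{-\lambda_1/2}\prod_{j\ge2}(1-\lambda_1/\lambda_j)^2$$
for a constant $c>0$ depending only on $d$. Apply (6) to $r(\lambda)\prod_{j\ge2}(1-\lambda/\lambda_j)$ and integrate over the remaining variables. This gives $\mathcal R_m\ge c'(m+d)^{-\nu}$. $\blacksquare$

## Appendix C. Proofs of Lemma 2.1 and the results in Section 4

Define
$$t(s)=\frac{1+\alpha-s}{2\sqrt\alpha}=\tau-\frac{s+\sigma^2}{2\sqrt\alpha},\qquad \rho_j(s)=\frac{U_j(t(s))}{U_j(\tau)},\qquad g_j(s)=\frac{1-\rho_j(s)}{s+\sigma^2}.$$
Since $\rho_j(-\sigma^2)=1$, each $g_j$ is a polynomial of degree less than $j$. The recurrence $U_{j+1}=2tU_j-U_{j-1}$ shows that $g_j(S)b$ satisfies (2). Thus $w_j=g_j(S)b$.

### C.1 Proof of Lemma 2.1

We have $b=Sw^*+\sigma X\xi/\sqrt d$. Therefore $\mathcal R(f_m)=\frac1d\mathbb E\operatorname{tr}F(S)$, where
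$$F(s)=(1-sg_m)^2+\sigma^2sg_m^2=1-sg_m(1+\rho_m).$$
The expected spectral moments of $S$ differ by $o(1)$ from those of the Marchenko–Pastur law $\mu$ [25]. In our normalization, $s\,\mu(ds)=\alpha\,\mu_{\rm sc}(dt)$, where $\mu_{\rm sc}(dt)=\frac2\pi\sqrt{1-t^2}\,dt$ on $[-1,1]$. Under $\mu_{\rm sc}$, the polynomial $\rho_m$ is orthogonal to $g_m$. Hence
$$\int F\,d\mu=1-\frac{\sqrt\alpha}{2U_m(\tau)}\int\frac{U_m(\tau)-U_m(t)}{\tau-t}\,\mu_{\rm sc}(dt)=1-\sqrt\alpha\,\frac{U_{m-1}(\tau)}{U_m(\tau)} .$$
For the last equality, note that the integral is 0 at $m=0$, is 2 at $m=1$, and satisfies the Chebyshev recurrence. The same recurrence shows that the final expression obeys (3). $\blacksquare$

### C.2 The tripling identity

**Lemma C.1.** *Let $t(s)=\tau_0-c_0(s+\sigma^2)$ with $\tau_0\ge1$ and $c_0>0$. Define*
$$\tau_\ell=T_{3^\ell}(\tau_0),\quad \chi_\ell=3\tau_\ell+\mathrm i\sqrt{3(\tau_\ell^2-1)},\quad \gamma_\ell=\frac{2c_\ell}{\chi_\ell},\quad c_{\ell+1}=c_\ell|\chi_\ell|^2 .$$
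*Define polynomials of the real variable $s$ by*
$$\psi_0=1,\qquad a_\ell=(s+\sigma^2)|\psi_\ell|^2,\qquad\psi_{\ell+1}=(1-\gamma_\ell a_\ell)\psi_\ell . \tag{7}$$
*Then $T_{3^\ell}(t(s))=\tau_\ell-c_\ell a_\ell(s)$ for every $\ell$.*

*Proof.* The case $\ell=0$ is the definition of $t$. For real $A$, expanding $T_3(x)=4x^3-3x$ gives
$$T_3(\tau_\ell-A)=\tau_{\ell+1}-A\big((3\tau_\ell-2A)^2+3(\tau_\ell^2-1)\big)=\tau_{\ell+1}-A\,|\chi_\ell-2A|^2 .$$
With $A=c_\ell a_\ell$, the subtracted term is $c_{\ell+1}a_\ell|1-\gamma_\ell a_\ell|^2=c_{\ell+1}a_{\ell+1}$. $\blacksquare$

### C.3 Proof of Theorem 4.1

**The label polynomials.** Apply Lemma C.1 with $\tau_0=\tau$ and $c_0=1/(2\sqrt\alpha)$. The polynomials $Q_j^\pm=U_j\pm U_{j-1}$ satisfy
$$Q_j^+(\cos\theta)=\frac{\sin((j+\frac12)\theta)}{\sin(\theta/2)},\qquad Q_j^-(\cos\theta)=\frac{\cos((j+\frac12)\theta)}{\cos(\theta/2)} .$$
Since $m_\ell+\frac12=3^\ell/2$, the triple-angle formulas give $Q^\pm_{m_{\ell+1}}=(2T_{3^\ell}\pm1)Q^\pm_{m_\ell}$. In particular, $Q^\pm_{m_\ell}(\tau)>0$. Put $p^\pm_\ell(s)=Q^\pm_{m_\ell}(t(s))/Q^\pm_{m_\ell}(\tau)$. By Lemma C.1,
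$$p_0^\pm=1,\qquad p^\pm_{\ell+1}=(1-\beta^\pm_\ell a_\ell)\,p^\pm_\ell,\qquad\beta_\ell^\pm=\frac{2c_\ell}{2\tau_\ell\pm1}. \tag{8}$$
Moreover $\rho_m=\theta_+p_L^++\theta_-p_L^-$, where $\theta_\pm=Q_m^\pm(\tau)/(2U_m(\tau))$ and $\theta_++\theta_-=1$.

**Attention as polynomial multiplication.** For a polynomial $p$, let $\tilde p(s)=(p(s)-p(0))/s$. For real $p$, define a covariate channel and a label channel by
$$x_i[p]=p(S)x_i,\qquad y_i[p]=p(0)y_i+\langle x_i,\tilde p(S)b\rangle\qquad(i\le n+1).$$
Both are linear in $p$, and $\frac1d\sum_{j\le n}x_j\,y_j[p]=p(S)b$. It follows that
$$\begin{aligned}\frac1d\sum_{j\le n}x_j[p_3]\,\langle x_j[p_1],x_i[p_2]\rangle&=x_i[s\,p_1p_2p_3],\\ \frac1d\sum_{j\le n}y_j[p_3]\,\langle x_j[p_1],x_i[p_2]\rangle&=y_i[s\,p_1p_2p_3].\end{aligned} \tag{9}$$
Call a polynomial $K$ a *kernel* if it is a bilinear combination of the polynomials stored in covariate channels. By (9), one head with kernel $K$ can add to every channel $sK$ times a linear combination of stored polynomials of the same type. Note also that $y_{n+1}[s\,g_m]=f_m$.

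**Part 1.** Let $\sigma=0$, so that $a_\ell=s|\psi_\ell|^2$. We maintain
$$z_i^\ell=\big(x_i[\operatorname{Re}\psi_\ell],\ x_i[\operatorname{Im}\psi_\ell],\ y_i[p^+_\ell],\ y_i[p^-_\ell]\big)\in\mathbb R^{2d+2},$$
starting from $z_i^0=(x_i,0,y_i,y_i)$. Take $W_\ell=\operatorname{diag}(I_{2d},0,0)$, which gives the kernel $|\psi_\ell|^2$, and
$$V_\ell=-\frac nd\begin{pmatrix}\operatorname{Re}\gamma_\ell\,I_d&-\operatorname{Im}\gamma_\ell\,I_d&0&0\\ \operatorname{Im}\gamma_\ell\,I_d&\operatorname{Re}\gamma_\ell\,I_d&0&0\\0&0&\beta^+_\ell&0\\0&0&0&\beta^-_\ell\end{pmatrix}.$$
By (9), the layer (1) performs exactly the updates (7) and (8). The readout $o=(0,0,-\theta_+,-\theta_-)$ returns
$$-y_{n+1}[\rho_m]=-y_{n+1}[1-sg_m]=f_m .$$

**Part 2.** First allow the residual term $z_i^\ell$ in (1) to be replaced by $A_\ell z_i^\ell$, for arbitrary matrices $A_\ell$. If these matrices are invertible, the substitution $z^\ell=A_{\ell-1}\cdots A_0\,\hat z^\ell$ turns the model into one of the form (1) with the same output. Invertible matrices are dense, and the output is a polynomial in the weights and the data. It therefore suffices to compute $f_m$ exactly in this extended model.

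Store five covariate channels: the constant polynomial 1, and the real and imaginary parts of $\psi_\ell$ and $\tilde\psi_\ell$. Store three label channels: $p_\ell^+$, $p_\ell^-$ and a polynomial $r_\ell$ with $r_0=0$. We now drop the index $\ell$ and use a prime for the next layer. Since $\psi=\psi(0)+s\tilde\psi$,
$$\tilde a=|\psi|^2+\sigma^2\operatorname{Re}\big[\overline{\tilde\psi}\,(\psi+\psi(0))\big]=\operatorname{Re}\big[\psi(0)\,\overline{(\psi+2\sigma^2\tilde\psi)}\big]+sK,$$
where $K=\operatorname{Re}[\overline\psi\tilde\psi]+\sigma^2|\tilde\psi|^2$. The first expression shows that $\tilde a$ is a kernel. The second writes $\tilde a$ as a linear combination of stored polynomials plus $sK\cdot1$, and $K$ is also a kernel.

Use the updates
$$\begin{aligned}\psi'&=(1-\gamma a(0))\,\psi-\gamma\,s\tilde a\,\psi,\\ \tilde\psi'&=(1-\gamma a(0))\,\tilde\psi-\gamma\,s\tilde a\,\tilde\psi-\gamma\,\psi(0)\,\tilde a,\\ (p^\pm)'&=(1-\beta^\pm a(0))\,p^\pm-\beta^\pm s\tilde a\,p^\pm,\\ r'&=r+s|\psi|^2\,(\theta_+\beta^+p^++\theta_-\beta^-p^-).\end{aligned}$$
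The first three follow from (7) and (8). All four are realized by a linear residual map and three heads, with kernels $\tilde a$, $K$ and $|\psi|^2$.

Telescoping (8) gives $1-p_L^\pm=(s+\sigma^2)\sum_{\ell<L}\beta^\pm_\ell|\psi_\ell|^2p_\ell^\pm$. Hence $r_L=s\,g_m$, and the last label channel of the query equals $f_m$. $\blacksquare$

### C.4 Proof of Theorem 4.3

For $\sigma=0$, we have $\mathcal R(f_m)=\frac1d\mathbb E\operatorname{tr}\rho_m(S)^2$ and $U_m(\tau)=\sum_{j=0}^m\alpha^{m/2-j}\ge\alpha^{m/2}$. Let $\varsigma_{\min}$ and $\varsigma_{\max}$ be the extreme singular values of $X/\sqrt d$, and put
$$u=\max\{0,\ \varsigma_{\max}-\sqrt\alpha-1,\ \sqrt\alpha-1-\varsigma_{\min}\}.$$
The last two entries of this maximum are $d^{-1/2}$-Lipschitz in $X$. They have nonpositive means by Gordon's inequality [26]. Gaussian concentration therefore gives $\mathbb Ee^{\lambda u}\le3e^{\lambda^2/(2d)}$ for $\lambda\ge0$.

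Since $\alpha\ge1$, every eigenvalue $s$ of $S$ satisfies $|t(s)|\le1+2u+u^2/2$. For $|t|\le1+h$, we have
$$|U_m(t)|\le(m+1)e^{m\operatorname{arccosh}(1+h)}\le(m+1)e^{m\sqrt{2h}}.$$
For $0<\epsilon\le1$, we also have $\sqrt{4u+u^2}\le2\sqrt u+u\le\epsilon+2u/\epsilon$. Thus
$$\mathcal R(f_m)\le(m+1)^2\alpha^{-m}\,\mathbb Ee^{2m\epsilon+4mu/\epsilon}\le3(m+1)^2\alpha^{-m}\exp\Big(2m\epsilon+\frac{8m^2}{d\epsilon^2}\Big).$$
Taking $\epsilon=(m/d)^{1/3}$ proves the bound.

For the consequence, Theorems 3.1 and 3.2 bound the optimal risk below by $\omega^{-m}\alpha^{-m}/(m+1)$. When $m=o(d)$, we have $\omega\to1$, so the two bounds have the same exponent. $\blacksquare$

### C.5 Proof of Proposition 4.4

**Upper bound.** Apply Lemma C.1 with $\sigma=0$ and $t(s)=(\kappa+1-2s)/(\kappa-1)$. Use the construction in Part 1 of Appendix C.3 with a single label channel and step size $\beta_\ell=c_\ell/\tau_\ell$. This channel ends with the polynomial
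$$p_L(s)=\prod_{\ell<L}\frac{T_{3^\ell}(t(s))}{\tau_\ell}.$$
The output $-y_{n+1}[p_L]$ has error $-\langle p_L(S)w^*,x_{n+1}\rangle$. On $[1,\kappa]$ we have $|t|\le1$, and $\tau_\ell=\frac12(q^{3^\ell}+q^{-3^\ell})$. Hence $|p_L|\le2^Lq^m$ on this interval.

**Lower bound.** Suppose a model has accuracy $\epsilon$. Fix $X_0$ with $X_0X_0^\top=dI$. Take $X=\varsigma X_0$, $x_{n+1}=\mathbf e_1$ and $w^*=\pm\mathbf e_1$, and call the two outputs $F_\pm(\varsigma)$.

The polynomial $1-\frac12(F_+-F_-)$ has degree at most $2m$ and equals 1 at $\varsigma=0$. Its absolute value is at most $\epsilon$ whenever $\varsigma^2\in[1,\kappa]$. Its even part is a polynomial in $s=\varsigma^2$ of degree at most $m$ with the same two properties. By Chebyshev's extremal inequality,
$$\epsilon\ge\frac1{T_m\big(\frac{\kappa+1}{\kappa-1}\big)}=\frac2{q^m+q^{-m}}\ge q^m.\qquad\blacksquare$$
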